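\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}

\begin{document}

\title{Partial decode-forward is optimal for a class of\\ pure-state quantum relay channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Relay with a quantum receiver and a classical transmitter has to measure its signal before it can forward anything. We turn this constraint into a single-letter converse for classical-quantum relay channels whose two outputs are in a product state, when no entanglement is shared in advance. The converse can stay below the cut-set bound however good the link from the Relay to the Destination is.

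It shows that the partial decode-forward rate of Savov, Wilde and Vu is the capacity if the Relay receives pure states and an overlap condition holds: whenever two Source symbols give the Relay different states, the relative entropy between the Destination's states is at most the negative logarithm of the Relay's absolute overlap.

We also treat the optical relay channel with coherent-state inputs and a pure-loss link from the Source to the Relay. If the Destination has an ideal heterodyne detector, decode-forward achieves capacity at all transmit powers if and only if the direct transmissivity is at most the Source--Relay transmissivity. If the Destination can make any collective measurement, the gap between decode-forward and capacity is exponentially small in the ratio of the Source--Relay transmissivity to the direct one.
\end{abstract}

\section{Introduction}

Suppose that a Relay and a Destination both overhear a Source, and that the Relay can send the Destination as many bits as it likes. If the signals are classical, the Relay reports what it has seen, and the two stations act as one receiver. If the signals are quantum, the Relay must first measure. It can decode by a collective measurement, but then the rate is limited by its own signal. It can measure without decoding, but then it loses information. We ask whether some other strategy does better.

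The capacity of the classical relay channel lies between the inner bounds of Cover and El Gamal and their cut-set bound \cite{CEG}. Partial decode-forward meets the cut-set bound for physically degraded channels \cite{CEG} and for semideterministic channels, in which the Relay's output is a function of the inputs \cite{EGA}. Stronger converses are known \cite{WBO,EGN}. Their advantage necessarily disappears when the Relay has an unlimited link to the Destination.

Savov, Wilde and Vu introduced the relay channel with classical inputs and quantum outputs, and proved that partial decode-forward is achievable for it \cite{SWV}. Ding, Gharibyan, Hayden and Walter gave the cut-set bound for this model \cite{DGHW}. Pereg added measure-forward and assist-forward strategies, and studied the capacity of degraded channels whose Relay output is classical \cite{Pereg}. The motivation in \cite{SWV} was optical communication, where coherent states achieve the capacity of a lossy link \cite{GGLMSY}. An optical Relay then receives non-orthogonal pure states, and the inner and outer bounds above generally do not meet.

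In this paper, we prove a converse that accounts for the Relay's measurement. It applies to channels with product outputs, which include all channels whose Relay output is pure, and it allows any code and any quantum memory at the Relay. Under an explicit overlap condition it matches the rate of \cite{SWV}, including in cases where the cut-set bound is strictly larger. For coherent-state signalling with a pure-loss link to the Relay and a heterodyne Destination, we find the exact range of transmissivities in which decode-forward is optimal at all powers. In that range the capacity never exceeds that of the Source--Relay link alone, even though the Destination has its own observation of the Source.

That local measurements can extract less from product states than joint ones goes back to \cite{PW,BDF}. The closest earlier technique is that of Tomamichel, Fehr, Kaniewski and Wehner \cite{TFKW}. Following Kittaneh \cite{Kit}, they bound the norm of a sum of positive operators by pairwise overlaps in order to analyze a guessing game. Overlaps also give bounds on zero-error list decoding for pure-state channels \cite{DGL}. We combine a norm bound of this kind with matrix scaling \cite{Sink}, and with the method of deriving entropy inequalities from complex interpolation \cite{MU,SBT}.

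Section~\ref{sec:results} contains the theorems, and Section~\ref{sec:prelim} fixes the notation and the coding model. We prove the general converse in Section~\ref{sec:converse} and the optical converse in Section~\ref{sec:optical}. Section~\ref{sec:discussion} lists what remains open. The optical coding arguments are in the Appendix.

\section{Results}\label{sec:results}

On inputs $x\in\mathcal X$ from the Source and $x_1\in\mathcal X_1$ from the Relay, the channel prepares a state of the Relay's system $B_1$ and the Destination's system $B$. Alphabets and dimensions are finite until we come to the optical channel. Logarithms are natural, and numerical examples are quoted in bits. The capacity $C$ satisfies \cite[Theorem 1]{SWV}
\begin{equation}\label{eq:pdf}
C\ \ge\ R_{\rm PDF}\equiv\max_{p(u,x,x_1)}\min\big\{I(XX_1;B),\ I(U;B_1|X_1)+I(X;B|UX_1)\big\}.
\end{equation}
The cut-set bound is $C\le\max_{p(x,x_1)}\min\{I(XX_1;B),\,I(X;B_1B|X_1)\}$ \cite{DGHW}. In all such expressions the classical variables have distribution $p$, and given them, $B_1B$ is the channel output on inputs $(X,X_1)$.

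The channel has \emph{product outputs} if its output states have the form
\begin{equation}\label{eq:product}
\rho^{B_1}_{x,x_1}\otimes\sigma^{B}_{x,x_1}.
\end{equation}
This is automatic when the Relay's states are pure.

A \emph{test family} consists of operators $0\le T_{x,x_1}\le I$ on $B_1$ such that the support of $T_{x,x_1}$ contains that of $\rho_{x,x_1}$. It defines two non-negative functions,
\[
d(x,x'|x_1)\equiv-\ln\big\|\sqrt{T_{x,x_1}}\sqrt{T_{x',x_1}}\big\|,
\qquad
\ell(x,x_1)\equiv-\Tr[\rho_{x,x_1}\ln T_{x,x_1}],
\]
where $\|\cdot\|$ is the operator norm. The main choice for $T_{x,x_1}$ is the support projector $\Pi_{x,x_1}$ of $\rho_{x,x_1}$, which gives $\ell=0$. For pure states $\rho_{x,x_1}=\proj{\psi_{x,x_1}}$ it also gives $d=-\ln|\braket{\psi_{x,x_1}}{\psi_{x',x_1}}|$.

\begin{theorem}[Overlap outer bound]\label{thm:outer}
For every channel with product outputs and every test family,
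\begin{equation}\label{eq:outer}
C\le\max_{p(x,x',x_1)}\min\left\{
\begin{array}{l}
I(XX_1;B),\\[1mm]
I(X;B_1|X_1)+I(X;B|X'X_1)-\E\,d(X,X'|X_1)+\E\,\ell(X,X_1)
\end{array}\right\}.
\end{equation}
The maximum is over distributions on $\mathcal X\times\mathcal X\times\mathcal X_1$ with $p(x,x',x_1)=p(x',x,x_1)$ and $\E\,d<\infty$.
\end{theorem}

One can think of $X'$ as a rival codeword that the Relay's transmissions have not ruled out. The Destination gains $I(X;B|X'X_1)$ by resolving this ambiguity, but the ambiguity costs $\E\,d$.

Let $S$ be the function of $(X,X_1)$ that names the density operator $\rho_{X,X_1}$.

\begin{theorem}[Optimality of partial decode-forward]\label{thm:capacity}
Suppose that the channel has product outputs and that
\begin{equation}\label{eq:condition}
D(\sigma_{x,x_1}\|\sigma_{x',x_1})\ \le\ -\ln\|\Pi_{x,x_1}\Pi_{x',x_1}\|
\qquad\text{whenever }\rho_{x,x_1}\ne\rho_{x',x_1}.
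\end{equation}
Then
\begin{equation}\label{eq:capacity}
C=R_{\rm PDF}=\max_{p(x,x_1)}\min\big\{I(XX_1;B),\ I(X;B_1|X_1)+I(X;B|SX_1)\big\}.
\end{equation}
\end{theorem}

If distinct Relay states are orthogonal, the right side of \eqref{eq:condition} is infinite. Theorem~\ref{thm:capacity} therefore contains the semideterministic capacity theorem \cite{EGA}. The condition compares only outputs with the same $x_1$, so it does not limit the quality of the Relay's link to the Destination. In the next two examples, the Destination receives $x_1$ without noise, together with a signal from the Source.

\medskip
\textbf{A binary example}. The Relay receives one of two pure states with overlap $1/2$. The Destination receives the Source's bit through a binary symmetric channel with crossover probability $1/4$. Condition \eqref{eq:condition} reads $\frac12\ln3\le\ln2$. For every $|\mathcal X_1|\ge2$ the capacity is thus the binary entropy of $1/4$, about $0.81$ bits. The cut-set bound is about $0.84$ bits.

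\medskip
\textbf{An unbounded gap}. Let $k$ be a power of two, and take $k$ mutually unbiased bases of $\mathbb C^{k^2}$. The Source picks a basis and one of its vectors. The Relay receives the vector, and the Destination receives the name of the basis. For $|\mathcal X_1|\ge k^2$ the cut-set bound is $3\ln k$.

Let $\delta$ be the probability that $X$ and $X'$ belong to different bases. Fano's inequality gives $I(X;B|X'X_1)\le\ln2+\delta\ln k$, while $\E\,d\ge\delta\ln k$. Hence \eqref{eq:pdf} and \eqref{eq:outer} give $2\ln k\le C\le2\ln k+\ln2$.

\medskip
\textbf{The optical relay channel}. The Source and the Relay send coherent states with amplitudes $\alpha,\beta\in\mathbb C$. Their mean photon numbers per use are at most $N_S>0$ and $N_R>0$. The three links have positive transmissivities $\eta_{SR},\eta_{SD},\eta_{RD}$. The Relay receives the coherent state $\ket{\sqrt{\eta_{SR}}\,\alpha}$. The Destination's mode is a thermal state of mean photon number $N_B\ge0$, displaced by $\sqrt{\eta_{SD}}\,\alpha+\sqrt{\eta_{RD}}\,\beta$. The case $N_B=0$ is the pure-loss relay channel.

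A \emph{heterodyne} Destination observes the displacement plus complex Gaussian noise of variance $1+N_B$. A \emph{collective} Destination may measure all its modes jointly in any way. The Relay's measurements are unrestricted in both cases. With $g(N)=(N+1)\ln(N+1)-N\ln N$, put
\[
G(P)\equiv\begin{cases}
\ln\big(1+P/(1+N_B)\big)&\text{(heterodyne)},\\
g(P+N_B)-g(N_B)&\text{(collective)}.
\end{cases}
\]
The decode-forward rate is
\begin{equation}\label{eq:df}
R_{\rm DF}\equiv\max_{0\le\mu\le1}\min\big\{G(P_\mu),\ g\big((1-\mu^2)\eta_{SR}N_S\big)\big\},
\end{equation}
where $P_\mu\equiv\eta_{SD}N_S+\eta_{RD}N_R+2\mu\sqrt{\eta_{SD}\eta_{RD}N_SN_R}$. We measure the strength of the direct link by
\[
r\equiv\frac{\eta_{SD}}{\eta_{SR}},\qquad
\kappa\equiv r\,G'(0)=\begin{cases}
r/(1+N_B)&\text{(heterodyne)},\\
r\ln(1+1/N_B)&\text{(collective)}.
\end{cases}
\]
For a collective Destination with $N_B=0$ we have $\kappa=\infty$.

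\begin{theorem}[Optical relay channel]\label{thm:optical}
For the channel just described, $C\ge R_{\rm DF}$, and the following hold.
\begin{enumerate}
\item[(a)] Heterodyne Destination. If $\kappa\le1$, then $C=R_{\rm DF}$. If $\kappa>1$, then $C\le R_{\rm DF}+\ln\kappa+1/\kappa-1$.
\item[(b)] Collective Destination. If $\kappa\le1/2$, then $C=R_{\rm DF}$. For all $r$ and all $N_B\ge0$,
\begin{equation}\label{eq:expgap}
C\le R_{\rm DF}-\ln\big(1-e^{-1/(2r)}\big).
\end{equation}
\item[(c)] Either Destination. If $\kappa>1$, then for every $N_S$ we have $C>R_{\rm DF}$ once $N_R$ is large enough.
\end{enumerate}
In particular, with a heterodyne Destination, decode-forward achieves capacity for all $N_S$ and $N_R$ if and only if $\eta_{SD}\le(1+N_B)\eta_{SR}$.
\end{theorem}

For example, take a heterodyne Destination with $N_B=0$, $\eta_{SR}N_S=\eta_{SD}N_S=1$ and $\eta_{RD}N_R\ge4$. The capacity is exactly $2$ bits, while the cut-set bound exceeds $2.37$ bits.

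For the pure-loss channel with a collective Destination, \eqref{eq:expgap} determines the capacity at all powers to within $0.01$ bits when $r=0.1$, and to within $10^{-21}$ bits when $r=0.01$. With an unlimited Relay link and high Source power, the cut-set bound leaves a gap of $\ln(1+r)$.

\section{Preliminaries}\label{sec:prelim}

\subsubsection{Quantum systems}
We write $H$ for the von Neumann entropy, $h$ for the binary entropy, and $D(\rho\|\sigma)=\Tr[\rho(\ln\rho-\ln\sigma)]$. We use their standard properties \cite{Wilde}. One of them is that if $X,V$ are classical and $B$ is in the state $\sigma_{x,v}$ given their values, then
\begin{equation}\label{eq:variational}
I(X;B|V)\le\E\,D(\sigma_{X,V}\|\xi_V)
\end{equation}
for any states $\xi_v$, with equality for $\xi_v=\E[\sigma_{X,V}|V=v]$. Powers and logarithms of a positive operator are taken on its support and are zero on its kernel. We also need Hadamard's three-lines theorem.

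\begin{lemma}[Three lines]\label{lem:lines}
Let $F$ be a bounded continuous function from the strip $0\le\operatorname{Re}\zeta\le1$ to a Hilbert space, holomorphic in the interior. If $\|F\|\le1$ on both boundary lines, then $\|F\|\le1$ on the whole strip.
\end{lemma}

\subsubsection{Coherent states}
For $a,b\in\mathbb C^n$, the $n$-mode coherent states satisfy $|\braket{a}{b}|=e^{-|a-b|^2/2}$. For a unit vector $f$, the function $z\mapsto e^{|z|^2/2}\braket{f}{z}$ is entire, and $\int|\braket{f}{z}|^2dz=\pi^n$. A mode with mean photon number $N$ has entropy at most $g(N)$, with equality for the thermal state. The function $g$ is increasing and concave, and
\begin{equation}\label{eq:g}
g(N)=\inf_{\nu>0}\big[\ln(1+\nu)+N\ln(1+1/\nu)\big].
\end{equation}

\subsubsection{Relay codes}
A converse has to cover everything the Relay could do, so we place no restriction on its operations.

\begin{definition}
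An $(n,|\cM|,\epsilon)$ code consists of codewords $x^n(m)$ for $m\in\cM$, a Relay strategy, and a POVM on $B^n$ that recovers a uniform message $M$ with error probability at most $\epsilon$. The Relay has a quantum memory, initially uncorrelated with everything else. At time $i$ it applies a quantum instrument to this memory and transmits the outcome $X_{1i}$. It then adds the output $B_{1i}$ to the memory.
\end{definition}

The capacity is the supremum of the asymptotic rates $\frac1n\ln|\cM|$ of codes with $n\to\infty$ and $\epsilon\to0$. An optical code may use any finite set of amplitudes. Its photon numbers are averaged over time, messages and measurement outcomes.

Fix a code for a channel with product outputs, and let $Y\equiv X_1^n$. For $y=(y_1,\dots,y_n)$ write $\rho_{m,y}\equiv\bigotimes_i\rho_{x_i(m),y_i}$, and use the same shorthand for other families of operators.

Composing the branches $y_1,\dots,y_n$ of the Relay's instruments and taking the trace defines an operator $0\le\Gamma_y\le I$ on $B_1^n$. Suppose that the Relay were handed an arbitrary state $\tau_{i,x_1}$ after sending $x_1$ at time $i$. It would then transmit $y$ with probability $\Tr[\Gamma_y\bigotimes_i\tau_{i,y_i}]$. Therefore
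\begin{equation}\label{eq:normal}
\sum_y\Tr\Big[\Gamma_y\bigotimes_{i=1}^n\tau_{i,y_i}\Big]=1
\qquad\text{for all states }\tau_{i,x_1}.
\end{equation}
This is the only property of the Relay that we use.

For the actual channel, $p(m,y)=\Tr[\Gamma_y\rho_{m,y}]/|\cM|$. By \eqref{eq:product}, the state of $B^n$ given $(m,y)$ is $\sigma_{m,y}$. Fano's inequality and data processing give
\begin{equation}\label{eq:fano}
H(M|B^n)\le n\epsilon_n,\qquad n\epsilon_n\equiv\ln2+\epsilon\ln|\cM|.
\end{equation}
Symbols without a time index, such as $X$ and $X_1$, refer to a uniformly random time.

\section{Converse proof}\label{sec:converse}

The proof has three steps:
\begin{itemize}
\item We strengthen the Holevo bound by replacing the posterior probabilities of the messages with weights that satisfy an operator constraint.
\item We construct such weights from the pairwise overlaps.
\item We bound the resulting expression using the fact that the Destination decodes.
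\end{itemize}

\textbf{A weighted Holevo bound}. Call weights $w(m,y)\ge0$ \emph{admissible} for a test family if
\begin{equation}\label{eq:admissible}
\sum_m w(m,y)\,T_{m,y}\le I\qquad\text{for every }y.
\end{equation}
The posterior probabilities $p(m|y)$ are admissible. If the operators $T_{m,y}$ of the likely messages are nearly orthogonal, then much larger weights are admissible too.

\begin{lemma}\label{lem:holevo}
For any code, any test family, any admissible weights and any full-rank states $\omega_{x_1}$ on $B_1$,
\begin{equation}\label{eq:holevo}
\ln|\cM|\le n\,\E\big[D(\rho_{X,X_1}\|\omega_{X_1})+\ell(X,X_1)\big]+\E\ln\frac1{w(M,Y)}.
\end{equation}
The same holds for a bosonic mode if each $T_{x,x_1}=\rho_{x,x_1}$ is a coherent state and each $\omega_{x_1}$ is a displaced thermal state of positive temperature.
\end{lemma}

\begin{IEEEproof}
We may assume that $w>0$ everywhere. Indeed, $(1-\delta)w+\delta/|\cM|$ is admissible, and we can let $\delta\to0$ at the end. On the strip $0\le\operatorname{Re}\zeta\le1$, define
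\[
A_{x,x_1}(\zeta)\equiv\omega_{x_1}^{\zeta/2}\,T_{x,x_1}^{\zeta/2}\,\rho_{x,x_1}^{(1-\zeta)/2},
\qquad
F(\zeta)\equiv\bigoplus_{m,y}|\cM|^{-(1-\zeta)/2}\,w(m,y)^{\zeta/2}\,\Gamma_y^{1/2}A_{m,y}(\zeta).
\]
In the Hilbert--Schmidt norm, $F$ is bounded and continuous on the strip and holomorphic inside it. Writing $\theta=\operatorname{Re}\zeta$, we have
\begin{equation}\label{eq:normF}
\|F(\zeta)\|_2^2=\sum_{m,y}|\cM|^{\theta-1}\,w(m,y)^{\theta}\,
\Tr\big[\Gamma_yA_{m,y}(\zeta)A_{m,y}(\zeta)^\dagger\big].
\end{equation}

On the line $\zeta=it$, each single-letter operator
\[
AA^\dagger=\omega^{it/2}T^{it/2}\rho\,T^{-it/2}\omega^{-it/2}
\]
is a state, because $T^{it/2}$ is unitary on a subspace that contains the support of $\rho$. Applying \eqref{eq:normal} for each $m$ gives $\|F(it)\|_2=1$.

On the line $\zeta=1+it$, the two powers of $\rho$ in $AA^\dagger$ multiply to a projector. Hence $A_{m,y}A_{m,y}^\dagger\le\omega_y^{\zeta/2}T_{m,y}\,\omega_y^{\bar\zeta/2}$, where $\omega_y=\bigotimes_i\omega_{y_i}$. Using \eqref{eq:admissible} and then \eqref{eq:normal},
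\[
\|F(1+it)\|_2^2
\le\sum_y\Tr\Big[\Gamma_y\,\omega_y^{\zeta/2}\Big(\sum_mw(m,y)T_{m,y}\Big)\omega_y^{\bar\zeta/2}\Big]
\le\sum_y\Tr[\Gamma_y\omega_y]=1.
\]
Lemma~\ref{lem:lines} now gives $\|F(\theta)\|_2\le1$ for real $\theta\in(0,1)$.

It remains to let $\theta$ tend to zero. Put $c_{x,x_1}(\theta)\equiv\Tr[A_{x,x_1}(\theta)A_{x,x_1}(\theta)^\dagger]$. Dropping the subscripts, $c(\theta)=\Tr[\omega^\theta T^{\theta/2}\rho^{1-\theta}T^{\theta/2}]$, so
\begin{equation}\label{eq:derivative}
c(0)=1,\qquad c'(0)=\Tr[\rho(\ln\omega+\ln T-\ln\rho)]=-D(\rho\|\omega)-\ell.
\end{equation}
For small $\theta$, let $p_\theta(m,y)$ be the distribution obtained by handing the Relay the states $A(\theta)A(\theta)^\dagger/c(\theta)$ in place of the states $\rho$. It is normalized by \eqref{eq:normal}, and $p_\theta\to p$ as $\theta\to0$. By \eqref{eq:normF},
\[
1\ge\sum_{m,y}p_\theta(m,y)\,\big(|\cM|\,w(m,y)\big)^\theta\prod_{i=1}^nc_{x_i(m),y_i}(\theta).
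\]
Take logarithms, apply Jensen's inequality and divide by $\theta$:
\[
0\ge\sum_{m,y}p_\theta(m,y)\Big[\ln|\cM|+\ln w(m,y)+\sum_{i=1}^n\frac{\ln c_{x_i(m),y_i}(\theta)}{\theta}\Big].
\]
All the sums are finite. Letting $\theta\downarrow0$ and using \eqref{eq:derivative} proves \eqref{eq:holevo}.

In the bosonic case, $A(\zeta)=\omega^{\zeta/2}\proj{\psi}$ for a coherent state $\psi$. Expanding $\psi$ in the eigenbasis of $\omega$ gives a series that converges uniformly on the strip, so $F$ has the required regularity. By monotone convergence, $c(\theta)=\langle\psi|\omega^\theta|\psi\rangle$ has the finite right derivative $\langle\psi|\ln\omega|\psi\rangle$ at zero. The rest of the proof is unchanged.
\end{IEEEproof}

\medskip
\textbf{Construction of the weights}. The next lemma holds in any Hilbert space. It is where the rival codeword comes from.

\begin{lemma}\label{lem:weights}
Let $M$ have distribution $q$ on a finite set. Let $T_m\ge0$ be nonzero bounded operators, and put $K(m,m')\equiv\|\sqrt{T_m}\sqrt{T_{m'}}\|$. Then there are weights $w(m)\ge0$ with $\sum_mw(m)T_m\le I$, and a random variable $M'$ such that $(M,M')$ has a symmetric distribution and
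\begin{equation}\label{eq:weights}
\E\ln\frac1{w(M)}=H(M|M')+\E\ln K(M,M').
\end{equation}
\end{lemma}

\begin{IEEEproof}
Give weight zero to the points with $q(m)=0$ and discard them. Consider the function
\[
v\ \mapsto\ \frac12\sum_{m,m'}K(m,m')\,e^{v_m+v_{m'}}-\sum_mq(m)\,v_m
\]
of a real vector $v$. It is at least $\sum_m[\frac12K(m,m)e^{2v_m}-q(m)v_m]$, which tends to infinity with $|v|$. It therefore has a minimizer $v$. Since $K$ is symmetric, the vanishing of the gradient says that
\[
J(m,m')\equiv e^{v_m}K(m,m')\,e^{v_{m'}}
\]
is a symmetric distribution with both marginals equal to $q$. Let $(M,M')$ have distribution $J$, and set $w(m)\equiv e^{2v_m}/q(m)$.

The operator $\sum_mw(m)T_m$ has the same norm as the block matrix with entries $\sqrt{w(m)w(m')}\sqrt{T_m}\sqrt{T_{m'}}$, because the two have the forms $V^\dagger V$ and $VV^\dagger$. (This is the device used in \cite{Kit,TFKW}.) The norm of a block matrix is at most the norm of the scalar matrix formed by the norms of its blocks. Here that scalar matrix is $J(m,m')/\sqrt{q(m)q(m')}$. Its norm is at most one, since the Cauchy--Schwarz inequality gives, for real $a$,
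\[
\Big|\sum_{m,m'}J(m,m')\frac{a_m}{\sqrt{q(m)}}\frac{a_{m'}}{\sqrt{q(m')}}\Big|\le\sum_ma_m^2 .
\]

Finally, $\E\ln K(M,M')=-H(MM')-2\E v_M$ and $\E\ln(1/w(M))=-H(M)-2\E v_M$. Subtracting and using $H(M)=H(M')$ gives \eqref{eq:weights}.
\end{IEEEproof}

\medskip
\textbf{Proof of Theorem~\ref{thm:outer}}. For each $y$ with $p(y)>0$, apply Lemma~\ref{lem:weights} to the posterior $p(m|y)$ and the operators $T_{m,y}$. For the other $y$, take zero weights. We obtain admissible weights and a variable $M'$ such that $(M,M',Y)$ and $(M',M,Y)$ have the same distribution. We generate $M'$ from $(M,Y)$ alone, so the state of $B^n$ given $(M,M',Y)$ is still $\sigma_{M,Y}$.

Put $X_i'\equiv x_i(M')$. The distribution of $(X,X',X_1)$ is then symmetric in its first two arguments. The operator norm is multiplicative under tensor products, so averaging \eqref{eq:weights} over $y$ gives
\begin{equation}\label{eq:w-overlap}
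\E\ln\frac1{w(M,Y)}=H(M|M'Y)-n\,\E\,d(X,X'|X_1).
\end{equation}
In particular $\E\,d$ is finite. By \eqref{eq:fano} and strong subadditivity,
\begin{align}
H(M|M'Y)&\le I(M;B^n|M'Y)+n\epsilon_n\nonumber\\
&\le\sum_{i=1}^n\big[H(B_i|X_i'X_{1i})-H(B_i|X_iX_{1i})\big]+n\epsilon_n\nonumber\\
&\le n\,I(X;B|X'X_1)+n\epsilon_n.\label{eq:rival}
\end{align}
The second line uses that $\sigma_{m,y}$ is a product state, and the third uses concavity of the entropy.

Now apply Lemma~\ref{lem:holevo}. Take for $\omega_{x_1}$ a mixture of $\E[\rho_{X,X_1}|X_1=x_1]$ with a vanishing amount of the maximally mixed state. (For unused symbols $x_1$ the choice is irrelevant.) Then $\E\,D(\rho_{X,X_1}\|\omega_{X_1})$ tends to $I(X;B_1|X_1)$. With \eqref{eq:w-overlap} and \eqref{eq:rival}, we obtain
\[
\tfrac1n\ln|\cM|-\epsilon_n\le I(X;B_1|X_1)+I(X;B|X'X_1)-\E\,d+\E\,\ell.
\]
For the same distribution of $(X,X_1)$, we also have
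\begin{equation}\label{eq:mac}
\tfrac1n\ln|\cM|-\epsilon_n\le\tfrac1nI(MY;B^n)\le I(XX_1;B).
\end{equation}
Letting $n\to\infty$ and $\epsilon\to0$ proves \eqref{eq:outer}. \hfill$\blacksquare$

\medskip
\textbf{Proof of Theorem~\ref{thm:capacity}}. Since $I(S;B_1|X_1)=I(X;B_1|X_1)$, the choice $U=S$ in \eqref{eq:pdf} achieves the right side of \eqref{eq:capacity}. For the converse, use Theorem~\ref{thm:outer} with $T=\Pi$. It suffices to show that every symmetric distribution satisfies
\begin{equation}\label{eq:goal}
I(X;B|X'X_1)\le I(X;B|SX_1)+\E\,d(X,X'|X_1).
\end{equation}

Let $S'$ name the operator $\rho_{X',X_1}$, and put $\bar\sigma_{s,x_1}\equiv\E[\sigma_{X,X_1}|S=s,X_1=x_1]$. By symmetry, $(S',X_1)$ has the same distribution as $(S,X_1)$, so $\bar\sigma_{S',X_1}$ is well defined. By \eqref{eq:variational},
\[
I(X;B|X'X_1)\le\E\,D(\sigma_{X,X_1}\|\bar\sigma_{S',X_1}).
\]
Relative entropy is non-negative, so the event $S'=S$ contributes at most $\E\,D(\sigma_{X,X_1}\|\bar\sigma_{S,X_1})=I(X;B|SX_1)$.

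On the event $S'\ne S$, the state $\bar\sigma_{S',X_1}$ is a mixture of states $\sigma_{x'',X_1}$ with $\rho_{x'',X_1}=\rho_{X',X_1}\ne\rho_{X,X_1}$. Convexity of the relative entropy and \eqref{eq:condition} then give $D(\sigma_{X,X_1}\|\bar\sigma_{S',X_1})\le d(X,X'|X_1)$. This proves \eqref{eq:goal}. \hfill$\blacksquare$

\medskip
\textbf{Nearly pure states}. General test families make the result stable under noise at the Relay. Consider a channel with product outputs and unit vectors $\psi_{x,x_1}$ such that
\[
\langle\psi_{x,x_1}|\rho_{x,x_1}|\psi_{x,x_1}\rangle\ge1-\delta,
\qquad
D(\sigma_{x,x_1}\|\sigma_{x',x_1})<-\ln|\braket{\psi_{x,x_1}}{\psi_{x',x_1}}|\quad\text{for }x\ne x'.
\]
Take $T=\proj\psi+t(I-\proj\psi)$, with $t\in(0,1)$ so small that each of these relative entropies is still at most $d$. Then $\ell\le\delta\ln(1/t)$, and \eqref{eq:variational} with $\xi=\sigma_{X',X_1}$ gives $I(X;B|X'X_1)\le\E\,d$. Hence $C\le R_{\rm PDF}+\delta\ln(1/t)$, where $t$ does not depend on $\delta$.

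\section{Converse proof for the optical channel}\label{sec:optical}

Here we prove the upper bounds in Theorem~\ref{thm:optical}. Fix a code, and let $(\alpha,\beta)$ be its amplitudes at a uniformly random time. Throughout, the test operators are the Relay's coherent states themselves, so $\ell=0$.

\medskip
\textbf{The two rate constraints}. Put $\mu\equiv|\E\,\alpha\bar\beta|/\sqrt{N_SN_R}\in[0,1]$. The mean signal energy at the Destination is at most $P_\mu$. Thermal states and Gaussian distributions maximize entropy at a given energy, so \eqref{eq:mac} gives
\begin{equation}\label{eq:opt1}
\tfrac1n\ln|\cM|\le G(P_\mu)+\epsilon_n.
\end{equation}

With $b\equiv\E[\alpha\bar\beta]/N_R$, the energy constraints imply $\E|\alpha-b\beta|^2\le(1-\mu^2)N_S$. Let $\omega_\beta$ be the thermal state of mean photon number $\nu$, displaced by $\sqrt{\eta_{SR}}\,b\beta$. Its relative entropy from the Relay's state is
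\[
D\big(\proj{\sqrt{\eta_{SR}}\,\alpha}\,\big\|\,\omega_\beta\big)=\ln(1+\nu)+\eta_{SR}|\alpha-b\beta|^2\ln(1+1/\nu).
\]
Lemma~\ref{lem:holevo} and \eqref{eq:g} show that, for all admissible weights,
\begin{equation}\label{eq:opt2}
\tfrac1n\ln|\cM|\le g\big((1-\mu^2)\eta_{SR}N_S\big)+\tfrac1n\,\E\ln\frac1{w(M,Y)}.
\end{equation}
By \eqref{eq:opt1} and \eqref{eq:opt2}, the bound $C\le R_{\rm DF}+\Delta$, for a constant $\Delta\ge0$, follows once we find admissible weights with
\begin{equation}\label{eq:target}
\tfrac1n\,\E\ln\frac1{w(M,Y)}\le\Delta+\epsilon_n.
\end{equation}

\medskip
\textbf{Collective Destination}. Use the weights of Lemma~\ref{lem:weights} as in Section~\ref{sec:converse}. Let $\alpha'$ be the amplitude of the rival codeword, and put $P\equiv\eta_{SD}\E|\alpha-\alpha'|^2$. Since $d=\eta_{SR}|\alpha-\alpha'|^2/2$, we have $\E\,d=P/(2r)$.

Given $(\alpha',\beta)$, displace the Destination's mode by $-\sqrt{\eta_{SD}}\,\alpha'-\sqrt{\eta_{RD}}\,\beta$. This preserves its entropy and leaves an average photon number of $P+N_B$. Hence $I(\alpha;B|\alpha'\beta)\le G(P)$. By \eqref{eq:w-overlap} and \eqref{eq:rival}, we get \eqref{eq:target} with
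\[
\Delta=\sup_{P\ge0}\Big[G(P)-\frac P{2r}\Big].
\]
If $\kappa\le1/2$, concavity gives $G(P)\le G'(0)P\le P/(2r)$, so $\Delta=0$. In general $G(P)\le g(P)$, and choosing $\ln(1+1/\nu)=1/(2r)$ in \eqref{eq:g} gives $\Delta\le-\ln(1-e^{-1/(2r)})$. This proves the upper bounds in part (b).

\medskip
\textbf{Heterodyne Destination}. Pairwise overlaps would again reach only $\kappa\le1/2$. To obtain the exact threshold, we use weights that exploit the analyticity of coherent states.

\begin{lemma}\label{lem:coherent}
Let $M$ have distribution $q$ on a finite set, let $a_m\in\mathbb C^n$, and let $s>0$. Let $Z$ equal $a_M$ plus independent circular complex Gaussian noise of variance $s$ per coordinate. Then there are weights $w(m)\ge0$ with $\sum_mw(m)\proj{a_m}\le I$ and
\[
\E\ln\frac1{w(M)}=H(M|Z)+n(s-1-\ln s).
\]
\end{lemma}

\begin{IEEEproof}
Discard the points with $q(m)=0$. Let $W_m(z)=(\pi s)^{-n}e^{-|z-a_m|^2/s}$ be the density of $Z$ given $M=m$, and let $\E_m$ denote expectation under it. With $q(m|z)$ the posterior, define
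\[
\ln w(m)\equiv\E_m\ln q(m|Z)-n(s-1-\ln s).
\]
The stated identity is immediate, and it remains to check the operator inequality.

Fix a unit vector $f$ and put $Q(z)\equiv|\braket fz|^2=e^{-|z|^2}|\phi(z)|^2$, where $\phi$ is entire. The function $\ln|\phi|$ is subharmonic, or identically $-\infty$, on every complex line through $a_m$. The noise is invariant under multiplication by a phase. Averaging over that phase first, we get $\ln|\phi(a_m)|\le\E_m\ln|\phi(Z)|$. Since $\E_m|Z|^2=|a_m|^2+ns$, this says
\[
\ln Q(a_m)\le\E_m\ln Q(Z)+ns.
\]
Also $\E_m\ln(\pi^nW_m(Z))=-n-n\ln s$. Combining these two facts and applying Jensen's inequality,
\[
\ln\big[w(m)Q(a_m)\big]\le\E_m\ln\frac{q(m|Z)\,Q(Z)}{\pi^nW_m(Z)}
\le\ln\int q(m|z)\,\frac{Q(z)}{\pi^n}\,dz.
\]
Exponentiating and summing over $m$ gives $\sum_mw(m)Q(a_m)\le\pi^{-n}\int Q(z)\,dz=1$. As $f$ was arbitrary, the lemma follows.
\end{IEEEproof}

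For each $y$, apply the lemma to the posterior $p(m|y)$, with $a_m=\sqrt{\eta_{SR}}\,\alpha^n(m)$ and $s=\min\{1,1/\kappa\}$. Given $Y=\beta^n$, the Destination's output is equivalent to $(B^n-\sqrt{\eta_{RD}}\,\beta^n)/\sqrt r$. This equals $a_M$ plus Gaussian noise of variance $(1+N_B)/r=1/\kappa\ge s$, and the noise is independent of $(M,Y)$. Data processing and \eqref{eq:fano} therefore give
\[
H(M|YZ)\le H(M|YB^n)\le n\epsilon_n.
\]
Thus \eqref{eq:target} holds with $\Delta=s-1-\ln s$. This is zero if $\kappa\le1$ and equals $\ln\kappa+1/\kappa-1$ otherwise, which proves the upper bounds in part (a). \hfill$\blacksquare$

\section{Discussion}\label{sec:discussion}

We have shown that the coding strategy of \cite{SWV} achieves capacity for channels with product outputs that satisfy \eqref{eq:condition}, and for coherent-state optical channels in the ranges of Theorem~\ref{thm:optical}. In these cases the gap to the cut-set bound is the price of measuring at the Relay, and no amount of classical forwarding removes it. Shared entanglement would change the problem, because the Relay could then teleport its system.

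Several questions remain open. For a collective optical Destination, our results leave the range $1/2<\kappa\le1$ undecided. For the pure-loss channel with such a Destination, part (c) shows that the gap in \eqref{eq:expgap} cannot be replaced by zero, and we do not know the exact capacity. Our converses are weak converses, and they require product outputs. Finally, Theorem~\ref{thm:capacity} says little when the Relay's states have overlapping supports. It would be interesting to find a tight bound for very noisy, non-commuting states.

\appendix

\subsection{Decode-forward on the optical channel}

We show that $C\ge R_{\rm DF}$. Take $U=X$ in \eqref{eq:pdf}, and let $\alpha=\mu\sqrt{N_S/N_R}\,\beta+\tilde\alpha$, with $\beta$ and $\tilde\alpha$ independent. If they are circular Gaussians of variances $N_R$ and $(1-\mu^2)N_S$, then
\[
I(\alpha\beta;B)=G(P_\mu),\qquad I(\alpha;B_1|\beta)=g\big((1-\mu^2)\eta_{SR}N_S\big).
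\]

Approximate $\beta$ and $\tilde\alpha$ by independent, zero-mean, finite constellations that meet the energy constraints strictly. The Relay's states then span a finite-dimensional space. Let the Destination quantize or truncate its output, so that it too is finite-dimensional. Mutual information is lower semicontinuous, so these approximations lose arbitrarily little rate, and \eqref{eq:pdf} applies to the resulting channel.

The codewords of \cite{SWV} are drawn with independent, identically distributed symbols. Each one violates its energy constraint with vanishing probability. Replacing such codewords by the vacuum therefore adds a vanishing amount to the error probability.

\subsection{Beating decode-forward when $\kappa>1$}

We prove part (c) of Theorem~\ref{thm:optical}. The Relay will decode everything except the signs of the rare large amplitudes.

\medskip
\textbf{One sign}. Suppose that the Relay is silent and the Source sends $Vu$, where $V$ is a uniform sign and both receivers know $u\in\mathbb C$. Put $L\equiv4\eta_{SR}|u|^2$. The Relay's two possible states have overlap $e^{-L/2}$. By Pinsker's inequality, their mixture has entropy
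\begin{equation}\label{eq:signcost}
h\Big(\frac{1-e^{-L/2}}2\Big)\le\ln2-\tfrac12e^{-L}.
\end{equation}

Let the Relay test whether its state is $\ket{\sqrt{\eta_{SR}}\,u}$, as in Kennedy's receiver \cite{Ken}, and report the answer. The answer is always ``yes'' if $V=+1$. It is ``yes'' with probability $e^{-L}$ if $V=-1$. On ``no'' the Destination declares $V=-1$. On ``yes'' it makes the best test between its own states $\sigma_+$ and $\sigma_-$, weighted by $1$ and $e^{-L}$.

For positive trace-class operators $A_0,A_1$ and $0<\lambda<1$, there is a test $0\le\Lambda\le I$ with $\Tr[A_0\Lambda]+\Tr[A_1(I-\Lambda)]\le\Tr[A_0^\lambda A_1^{1-\lambda}]$ \cite{Aud,Oga}. The same holds for probability densities, with integrals in place of traces. The error probability is thus
\[
P_e(u)\le\tfrac12e^{-(1-\lambda)L}\,\Tr[\sigma_+^\lambda\sigma_-^{1-\lambda}].
\]
The displacements of $\sigma_+$ and $\sigma_-$ are at squared distance $rL$. A Gaussian integral gives $\Tr[\sigma_+^\lambda\sigma_-^{1-\lambda}]=e^{-rL\varphi(\lambda)}$, where, with $\gamma\equiv N_B/(1+N_B)$,
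\[
\varphi(\lambda)=\frac{\lambda(1-\lambda)}{1+N_B}\quad\text{(heterodyne)},
\qquad
\varphi(\lambda)=\frac{(1-\gamma^\lambda)(1-\gamma^{1-\lambda})}{1-\gamma}\quad\text{(collective)}.
\]
In both cases $r\varphi(\lambda)/\lambda\to\kappa$ as $\lambda\downarrow0$, including when $\kappa=\infty$.

Since $\kappa>1$, we can fix $\lambda$ with $c\equiv r\varphi(\lambda)-\lambda>0$. Then $P_e(u)\le\frac12e^{-(1+c)L}$. Hence there is $u_0>0$ such that, for all $|u|\ge u_0$, the mutual information between $V$ and the Destination's decision is at least
\begin{equation}\label{eq:signgain}
\ln2-h(P_e(u))\ge\ln2-\tfrac14e^{-L}.
\end{equation}
This exceeds the right side of \eqref{eq:signcost} by $e^{-L}/4$.

\medskip
\textbf{Codebook construction}. Let $\alpha$ take finitely many values, with a distribution invariant under $\alpha\mapsto-\alpha$ and with $\E|\alpha|^2<N_S$. If $|\alpha|<u_0$, put $U=\alpha$. Otherwise write $\alpha=VU$, where $U$ is a fixed representative of the pair $\{\alpha,-\alpha\}$.

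Draw codewords $u^n(m_1)$ with independent symbols distributed as $U$. Independently, draw uniform sign sequences $v^n(m_2)$. The Source sends $v_iu_i$ where $|u_i|\ge u_0$ and sends $u_i$ elsewhere. By the law of large numbers, the code meets the energy constraint with probability tending to one. The Relay stays silent during these $n$ uses.

\medskip
\textbf{Decoding}. Averaged over the sign codebook, the Relay sees the memoryless channel from $U$ to $B_1$. It can therefore decode $m_1$ at any rate below $I(U;B_1)$, by a measurement that does not depend on the sign codebook \cite{Hol,SW}. By the gentle measurement lemma \cite{Win}, this changes its state by a vanishing average trace distance.

The Relay then makes the above test on each mode with $|u_i|\ge u_0$, and forwards $m_1$ together with the answers. The Destination makes its own tests. Up to a vanishing error, it now sees the signs through a memoryless classical channel whose state $u^n$ it knows. By \eqref{eq:signgain}, it decodes $m_2$ at any rate below $\E[(\ln2-\frac14e^{-L})\mathbf 1\{|\alpha|\ge u_0\}]$, where $L=4\eta_{SR}|\alpha|^2$.

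Since $I(U;B_1)=H(B_1)-H(B_1|U)$, inequality \eqref{eq:signcost} shows that the two rates can be chosen with a sum arbitrarily close to
\begin{equation}\label{eq:total}
H(B_1)+\tfrac14\,\E\big[e^{-4\eta_{SR}|\alpha|^2}\mathbf 1\{|\alpha|\ge u_0\}\big].
\end{equation}

\medskip
\textbf{Proof conclusion}. Let the constellation approach the circular Gaussian of variance $N_S$. By lower semicontinuity, the first term of \eqref{eq:total} has limit inferior at least $g(\eta_{SR}N_S)$. The second term tends to a positive constant. We can therefore fix a constellation for which \eqref{eq:total} exceeds $g(\eta_{SR}N_S)$.

The Relay has to forward at most $n\ln(2|\mathcal U|)$ nats, where $\mathcal U$ is the alphabet of $U$. It does so after the first $n$ uses, while the Source is silent, at any rate below $G(\eta_{RD}N_R)$. As $N_R\to\infty$, this takes a vanishing fraction of the time. For all large $N_R$ we conclude that $C>g(\eta_{SR}N_S)\ge R_{\rm DF}$. \hfill$\blacksquare$

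\end{document}
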